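# WHEN ONE-BIT SUPERVISION CREATES NO NEW REASONING SHORTCUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reasoning shortcuts are often attributed to ambiguous supervision, in which many concept sequences share one reasoning result. We show that such ambiguity is, by itself, usually harmless. Suppose a knowledge base computes a value, such as a sum, and reports only a randomly chosen *q*-ary label of it. If no single concept gives the value away, then every concept predictor has reasoning accuracy 1/*q* + (1 − 1/*q*)·(accuracy on the unreported value) + o(1). This holds even for one-bit labels and for predictors chosen with full knowledge of the labeling. The error bound applies to every rule and every concept distribution, and both of its logarithmic thresholds have optimal exponents. A one-sided version holds for slight random perturbations of arbitrary labelings. For independent concepts we sharpen the law enough to transfer exact identifiability from values to labels, allowing impure clusters, overclustering and non-bijective interpretations. As an application, we determine the consistency gap, the purity threshold 2/3 and the sample complexity of semantic alignment on Large-K Relational Decipher.

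## 1 INTRODUCTION

Abductive Learning (ABL) trains a concept predictor from the results of logical reasoning, without concept labels (Zhou, 2019). Its main weakness is the *reasoning shortcut* (RS): a predictor can produce the right results from the wrong concepts (Marconato et al., 2023; Yang et al., 2024). A basic question is therefore how much a reasoning result must reveal before high reasoning accuracy certifies the concepts.

Existing criteria say little about coarse results. With $k$ concepts, $q$ possible results and sequences of length $T$, the unambiguity condition of Wang et al. (2023) requires $q\ge k$. The rank criterion of Tao et al. (2024) requires $qT\ge k$. Exact criteria ask whether a constraint problem has a unique solution (He & Li, 2025), which is coNP-complete to decide (Takemura et al., 2026). Appendix A discusses these works.

The BASIL paper (Anonymous, 2027) gives evidence that far less supervision suffices. Its Large-K task reports only one of eight random colors attached to the difference of two concepts. Alignment by logic consistency nevertheless succeeds with 50 concepts and clusters of purity 0.7. The general guarantee in that paper does not cover this case. Instead, 60 instances are certified by exact search, and in each the best non-benign permutation turns out to be a transposition.

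We trace this behavior to a general law. We separate the *value* that a knowledge base computes from the *label* that it reports. Under explicit collision conditions, random labels merely rescale the whole accuracy landscape. The obstacle to proving this is a shortage of randomness. There are $k^k$ concept maps, whereas Large-K has only $O(k)$ random bits, and our theorem allows polylogarithmically many. A union bound over maps therefore fails.

We make three contributions:

- **An accuracy law for arbitrary rules.** Reasoning accuracy determines value accuracy for all predictors at once. Lower bounds show that the conditions are essentially necessary (Section 3).
- **Transfer of exact identifiability.** A margin for values becomes a margin for labels, so coarse supervision adds neither benign nor malignant shortcuts (Section 4).
- **A sharp analysis of Large-K.** We obtain its gap, purity threshold and sample complexity, with guarantees over every finite group (Section 5).

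## 2 REVISITING REASONING-RESULT SUPERVISION

**Values and Labels.** Let $\mathcal P$ be a set of $k\ge2$ concepts. A concept sequence $u=(u_1,\dots,u_T)$, with $T\ge2$, has law $\mu$ and marginals $\mu_t$. We write the reasoning process as
$$\mathrm R_{\mathrm{KB}}=c\circ\Phi,\qquad \Phi:\mathcal P^T\to\mathcal O,\qquad c:\mathcal O\to[q].$$
The *rule* $\Phi$ is an arbitrary map to a finite set of values. The *labeling* $c$ is drawn once and becomes part of the knowledge base. The learner knows both maps, but an example reveals only $c(\Phi(u))$.

**Definition 1 (Smooth Labeling).** A random labeling is *$\eta$-smooth*, for $\eta\in(0,1)$, if the labels $c(o)$ are independent and $\Pr[c(o)=y]\le1-\eta$ for all $o,y$. It is *uniform* if the labels are also uniform on $[q]$. In that case we set $\eta=1-1/q$.

For example, take any fixed labeling and redraw each label uniformly with probability $\rho$. The outcome is $\rho(1-1/q)$-smooth.

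**Predictors.** We assume that, given $u$, the inputs are independent and the law of input $t$ depends only on $u_t$. A predictor then acts through confusion kernels $K=(K_1,\dots,K_T)$, producing independent predictions $\hat u_t\sim K_t(\cdot\mid u_t)$. This covers every network applied to the inputs separately, including randomized and position-specific ones. Its *reasoning accuracy* and *value accuracy* are
$$\mathrm{RA}(K)=\Pr[c(\Phi(\hat u))=c(\Phi(u))],\qquad \mathrm{VA}(K)=\Pr[\Phi(\hat u)=\Phi(u)],$$
with $c$ held fixed. Following Anonymous (2027), a map $\pi:\mathcal P\to\mathcal P$ with $\mathrm{RA}(\pi)=1$ is a shortcut. It is *benign* if bijective and *malignant* otherwise.

**Collision Parameters.** Define
$$\kappa_0=\sum_o\Pr[\Phi(u)=o]^2,\qquad \kappa_t=\mathbb E\sum_o\Pr[\Phi(u)=o\mid u_t]^2,\qquad \chi=\sum_{u:\,\mu(u)>0}\frac{\mu(u)^2}{\prod_t\mu_t(u_t)}.$$
Two independent examples have the same value with probability $\kappa_0$. For $1\le t\le T$, $\kappa_t$ is the corresponding probability when they share concept $t$. The number $\chi\ge1$ measures dependence and equals 1 for independent concepts. None of these involves a search over concept maps.

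## 3 AN ACCURACY LAW FOR COARSE SUPERVISION

### 3.1 Reasoning Accuracy Determines Value Accuracy

**Theorem 1 (Accuracy law).** *Fix any $\Phi$ and $\mu$, and put*
$$\varepsilon=16\sqrt{T\ln k\,\Big(\sum_{t=1}^T\kappa_t+3T\sqrt{\chi\kappa_0}\Big)},\qquad \delta_0=k^{-T^2/\sqrt{\kappa_0}}.$$

*(a) If $c$ is $\eta$-smooth, then with probability at least $1-2\delta_0$, every $K$ satisfies*
$$1-\mathrm{VA}(K)\le\frac{1-\mathrm{RA}(K)+\varepsilon}{\eta}.$$

*(b) If $c$ is uniform, then with probability at least $1-4\delta_0$, every $K$ satisfies*
$$\Big|\mathrm{RA}(K)-\frac1q-\Big(1-\frac1q\Big)\mathrm{VA}(K)\Big|\le\varepsilon. \tag{1}$$

The predictor may depend on $c$, so the theorem covers the output of any training procedure. In particular, a predictor beats chance on the labels only to the extent that it computes the hidden value correctly. Appendix B gives the proof.

For bounded $T$, the error vanishes when
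$$\max_{1\le t\le T}\kappa_t\ln k\to0\qquad\text{and}\qquad\chi\kappa_0\ln^2k\to0. \tag{2}$$
For the sum of two independent uniform digits in $\{0,\dots,k-1\}$, we get $\varepsilon=O(k^{-1/4}\sqrt{\ln k})$. Sparse training supports are also allowed. Suppose examples are uniform over a set of pairs in which each digit has $r$ partners in each position, and each sum has probability $O(1/k)$. Then $\chi=k/r$ and $\kappa_1=\kappa_2=1/r$, so $r\gg\ln^2k$ suffices.

### 3.2 Both Conditions Are Needed

**Theorem 2 (Necessity).** *Let $c$ be a uniform binary labeling.*

*(a) For every rule, every product distribution $\mu$ and every position $t$,*
$$\mathbb E_c\max_K\Big(\mathrm{RA}(K)-\tfrac12-\tfrac12\mathrm{VA}(K)\Big)\ge\frac{\kappa_t^2}{6}-\sqrt{\kappa_0}.$$

*(b) There are tasks with $k\to\infty$, $T=2$, $\chi=1$, $\kappa_0\le1/k$ and $\max(\kappa_1,\kappa_2)\ln k\le2$ in which every binary labeling has a malignant shortcut with $\mathrm{VA}=o(1)$.*

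*(c) Let $h(k)\to\infty$ arbitrarily slowly. There are tasks with $k\to\infty$, $T=2$, $\chi=1$, $(\kappa_1+\kappa_2)\ln k\to0$ and $\kappa_0\ln^2k\le h(k)$ that have, with probability $1-o(1)$, a shortcut with $\mathrm{VA}=\frac12+o(1)$.*

Part (a) applies to each individual rule. Consider independent concepts, bounded $T$ and $\kappa_0\ln^2k\to0$. The law then fails if some $\kappa_t$ stays bounded away from zero, and holds if every $\kappa_t$ is $o(1/\ln k)$. Up to this logarithm, random labels distort the landscape exactly when one concept leaks the value.

Parts (b) and (c) show that neither power of $\ln k$ in (2) can be lowered. Appendix C gives the constructions.

## 4 EXACT SEMANTIC ALIGNMENT

Theorem 1 does not exclude shortcuts that alter only a few concepts, because their effect on the score can be smaller than $\varepsilon$. We now make the error proportional to the size of the alteration.

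**Clusters and interpretations.** Let the concepts be i.i.d., and assign each input to one of $m$ clusters. The concept–cluster pairs $(u_t,z_t)$ are then i.i.d. Let $\omega>0$ be the smallest cluster probability. An *interpretation* is any map $\iota:[m]\to\mathcal P$, and it predicts $\hat u_t=\iota(z_t)$. We do not require $m=k$ or bijectivity.

Fix the clustering and a reference interpretation $\iota^\star$ independently of $c$. Let $\Gamma$ be the group of concept permutations that leave $\Phi$ unchanged on $\mathcal P^T$. Define
$$\mathcal A=\{\pi\circ\iota^\star:\pi\in\Gamma\},\qquad d(\iota)=\min_{\iota^\circ\in\mathcal A}\Pr[\iota(z_1)\ne\iota^\circ(z_1)].$$
*Perfect binding* is the case $z_t=u_t$ and $\iota^\star=\mathrm{id}$. Finally, put
$$\kappa=\max_{t,\,a}\sum_o\Pr[\Phi(u)=o\mid u_t=a]^2,\qquad \sigma=23\,T^{3/2}(\kappa\ln^2k)^{1/8},$$
where $a$ ranges over concepts of positive probability.

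**Theorem 3 (Relative accuracy law).** *Each of the following holds with probability at least $1-5k^{-T^2/\sqrt\kappa}$.*

*(a) If $c$ is uniform, every interpretation satisfies*
$$\Big|\big(\mathrm{RA}(\iota^\star)-\mathrm{RA}(\iota)\big)-\eta\big(\mathrm{VA}(\iota^\star)-\mathrm{VA}(\iota)\big)\Big|\le\sigma\,d(\iota).$$

*(b) If $c$ is $\eta$-smooth and binding is perfect, every interpretation satisfies*
$$1-\mathrm{RA}(\iota)\ge\eta\big(1-\mathrm{VA}(\iota)\big)-\sigma\,d(\iota).$$

**Definition 2 (Value Margin).** The task has *value margin* $\gamma>0$ if $\mathrm{VA}(\iota^\star)-\mathrm{VA}(\iota)\ge\gamma\,d(\iota)$ for every $\iota$.

**Corollary 1 (Identifiability transfers).** *Suppose the task has value margin $\gamma\ge2\sigma/\eta$. On the event of either part of Theorem 3:*

1. *The maximizers of $\mathrm{RA}$ are exactly $\mathcal A$. Under perfect binding, the shortcuts are exactly $\Gamma$, and none is malignant.*
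2. *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the interpretations consistent with the most training examples are exactly $\mathcal A$, provided the number of i.i.d. examples is*
$$N\ge\frac{16\,T\ln(2mk/\delta)}{\eta^2\gamma^2\omega}.$$

The margin concerns the uncoarsened task and is often easy to verify. Consider addition of two uniform digits under perfect binding. With $\alpha_g=\Pr[\iota(u_1)-u_1=g]$ and $d=1-\alpha_0$,
$$\mathrm{VA}(\iota)=\sum_g\alpha_g\alpha_{-g}\le(1-d)^2+d^2/2\le1-d/2.$$
For large $k$, one random bit of the sum therefore leaves the identity as the only shortcut. The parity of the sum, by contrast, has at least $\lfloor k/2\rfloor^k$ shortcuts. Redrawing each of its labels with probability $k^{-1/9}$ removes all the non-identity ones, with probability $1-o(1)$. Appendix D proves Theorem 3 and Corollary 1.

## 5 LARGE-K RELATIONAL DECIPHER

We apply the theory to three questions:

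**Q1.** *What does reasoning accuracy certify about concept accuracy?*

**Q2.** *Which wrong interpretation comes closest to the right one?*

**Q3.** *How pure must clusters be, and how many examples are needed?*

**Task.** The concepts form any group $G$ of order $k$. Examples are uniform pairs, $\Phi(u_1,u_2)=u_1^{-1}u_2$, and $c$ is uniform with $q\ge2$ fixed. Here $\Gamma$ consists of the left translations. For a predictor with the same kernel in both positions, concept accuracy is $\mathrm{CA}=\max_{g\in G}\Pr[\hat u_1=gu_1]$. The *purity* of cluster $z$ is $\Pr[u_1=\iota^\star(z)\mid z_1=z]$.

The benchmark of Anonymous (2027) uses $G=\mathbb Z_k$ and $q=8$. Our version samples pairs independently, labels diagonal pairs like all others, and rejects no labelings.

**Theorem 4 (Large-K).** *As $k\to\infty$, each of the following holds with probability $1-o(1)$.*

*(a) Every such predictor satisfies*
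$$\mathrm{CA}^2-2\varepsilon\le\frac{\mathrm{RA}-1/q}{1-1/q}\le\mathrm{CA}+2\varepsilon,\qquad\varepsilon=O(k^{-1/4}\sqrt{\ln k}).$$

*(b) Under perfect binding, the translations are the only shortcuts. Every best non-benign bijection is a transposition followed by a translation, and its consistency gap is $(4(1-1/q)+o(1))/k$.*

*(c) Fix $p>2/3$. If all clusters have purity at least $p$, maximizing logic consistency recovers $\mathcal A$ from $O_p(\omega^{-1}\ln(mk))$ examples. For each fixed $p\in(1/2,2/3)$ and $G=\mathbb Z_k$ with $k$ even, there are clusters of purity $p$ on which a bijection outside $\mathcal A$ has strictly higher $\mathrm{RA}$ than $\iota^\star$.*

*(d) Suppose there are $k$ clusters, one per concept. Each input enters its own cluster with probability $p\ge k^{-1/20}$ and otherwise enters a uniformly random wrong one. Maximizing logic consistency recovers $\mathcal A$ from $O(p^{-4}k\ln k)$ examples. If the cluster names are uniformly permuted, every method needs $\Omega(p^{-4}k\ln k)$ examples to succeed with probability $1/2$.*

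**Comparison with the earlier guarantee.** Theorem 2 of Anonymous (2027) requires the consistency gap to exceed twice the sequence error rate. By (b), that forces purity $1-O(1/k)$. Even under perfect binding, their Corollary D.1 asks for order $k^3\ln k$ examples. Parts (c) and (d) allow constant or vanishing purity, and (d) attains the optimal sample size.

**Comparison with reported measurements.** The means in all twelve rows of their Table 13 satisfy (a), even with $\varepsilon=0$. Their Table 6 gives $k$ times the mean gap as about 2.8, 3.0 and 3.1 for $k=20,30,50$, while the limit in (b) is 3.5. Appendix E proves Theorem 4.

## 6 CONCLUSION

When values rarely collide, even after one concept is fixed, a random bit of the value has the same accuracy landscape as the full value, up to rescaling and a vanishing error. Given a value margin, it also has the same shortcuts. Any further shortcuts of such a task come from special structure in its labeling, and a small random perturbation removes them.

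These results have limits. They concern random or perturbed labelings and do not certify a given hand-written one. Our constants are too large to certify instances with 50 concepts. We also analyze the alignment objective only, without proving that BASIL's search finds its maximizer. Whether an efficient algorithm attains the sample size in Theorem 4(d) remains open.

## REPRODUCIBILITY STATEMENT

Appendices B–E contain all proofs. Beyond elementary facts, they use only Hoeffding's lemma and the inequalities of Bernstein and Fano. No experiments were run, and the measurements in Section 5 are quoted from Anonymous (2027).

## A RELATED WORK

**Reasoning Shortcuts.** Marconato et al. (2023) describe shortcuts as unintended optima, and Yang et al. (2024) bound shortcut risk through the complexity of the knowledge base. Bortolotti et al. (2025) pass from deterministic shortcuts to general ones, as we do at the start of Appendix B.2. Wang et al. (2023) and Tao et al. (2024) give sufficient conditions for recovery, and the latter also test random knowledge bases experimentally. He & Li (2025) and Takemura et al. (2026) reduce identifiability to uniqueness in a constraint problem. Takemura et al. leave structural sufficient conditions open. Corollary 1 supplies one for smooth labelings.

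The closest work is Anonymous (2027). We take from it the benign–malignant distinction, the alignment objective and Large-K. Its Proposition D.1 shows that symmetric *cluster noise* rescales the Large-K score, and we reuse that calculation in Theorem 4(d). Our law concerns *coarsening of the result*, for arbitrary rules and predictors.

**Symmetries of Random Structures.** Quantitative asymmetry of graphs with independent edges goes back to Erdős & Rényi (1963); see also O'Donnell et al. (2014). Morris & Spiga (2021) prove that almost all Cayley digraphs have only translations as automorphisms. For $q=2$, this already identifies the exact benign shortcuts in Theorem 4(b). It does not address approximate or non-bijective maps, the gap, or cluster errors.

**Proof Techniques.** Lemma B.1 is a standard decoupling argument (de la Peña & Giné, 1999), and perturbed labelings follow the idea of smoothed analysis (Spielman & Teng, 2004). Restriction to a random grid is familiar from dense constraint satisfaction (Alon et al., 2003). A related restriction gives square-root lower bounds in simultaneous communication (Babai et al., 2003; see also Pudlák et al., 1997). The polynomial splitting in Theorem 2(c) is adapted from the addressing protocol of Babai et al.

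## B PROOF OF THE ACCURACY LAW

Define
$$D_c(o,o')=\mathbb I[o\ne o']\,\big(\mathbb I[c(o)=c(o')]-(1-\eta)\big)\in[\eta-1,\eta].$$
Its mean under a predictor is the quantity we must bound:
$$D(K):=\mathbb E\,D_c(\Phi(u),\Phi(\hat u))=\mathrm{RA}(K)-(1-\eta)-\eta\,\mathrm{VA}(K). \tag{3}$$

### B.1 Concentration and Grid Sampling

The first lemma depends only on how the *true* values are spread. This lets it handle predictors that collapse many concepts.

**Lemma B.1 (Fixed weights).** *Fix weights $w(o,o')\ge0$ with row sums $w(o)$, and suppose $\sum_ow(o)^2\le W$. Let $Z=\sum_{o,o'}w(o,o')D_c(o,o')$. If $c$ is $\eta$-smooth, then $\Pr[Z\ge x]\le e^{-x^2/(8W)}$ for $x>0$. If $c$ is uniform, the same bound holds for $-Z$.*

*Proof.* Let $J\subseteq\mathcal O$ be a uniformly random subset, and put
$$Z_J=4\sum_{o\in J}\sum_{o'\notin J}w(o,o')D_c(o,o').$$
Since $D_c$ vanishes on the diagonal, $\mathbb E_JZ_J=Z$.

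Condition on $J$ and the labels outside $J$. The terms indexed by $o\in J$ are independent. Each has nonpositive mean and lies in an interval of length $4w(o)$. Hoeffding's lemma and Jensen's inequality give, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\lambda Z_J}\le e^{2\lambda^2W}.$$
Apply Markov's inequality with $\lambda=x/(4W)$. For uniform labels the conditional means are zero, so the argument also applies to $-Z$. □

Fix an integer $n\ge1$. Draw independent concepts $a_{t,i}\sim\mu_t$ for $t\in[T]$ and $i\in[n]$. They form a *grid* of sequences $a_{\mathbf i}=(a_{1,i_1},\dots,a_{T,i_T})$, indexed by $\mathbf i\in[n]^T$. Let $f(u)=\mu(u)/\prod_t\mu_t(u_t)$. For a function $\phi$ on $\mathcal P^T$, define
$$\widehat\phi=n^{-T}\sum_{\mathbf i}f(a_{\mathbf i})\phi(a_{\mathbf i}).$$
Also define
$$\widehat W=\sum_o\Big(n^{-T}\sum_{\mathbf i}f(a_{\mathbf i})\,\mathbb I[\Phi(a_{\mathbf i})=o]\Big)^2,\qquad V=\kappa_0+\frac1n\sum_{t=1}^T\kappa_t+\frac{T^2\chi}{n^2}.$$

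**Lemma B.2 (Grid moments).** *We have $\mathbb E\widehat W\le V$. If $|\phi|\le1$, then $\mathbb E\widehat\phi=\mathbb E_\mu\phi$ and $\operatorname{Var}\widehat\phi\le nV$.*

*Proof.* Each $a_{\mathbf i}$ has law $\prod_t\mu_t$, so $\widehat\phi$ is unbiased and $\mathbb Ef(a_{\mathbf i})^2=\chi$.

Choose $\mathbf i,\mathbf j$ independently and uniformly, and let $I=\{t:i_t=j_t\}$. For a function $|H|\le1$, consider the expectation of $f(a_{\mathbf i})f(a_{\mathbf j})H(a_{\mathbf i},a_{\mathbf j})$ given $I$.

- If $I=\varnothing$, it is the mean of $H$ over two independent draws from $\mu$.
- If $I=\{t\}$, it is the mean of $H$ under the law $\mathbb I[u_t=u'_t]\,\mu(u)\mu(u')/\mu_t(u_t)$. Each such case has probability at most $1/n$.
- If $|I|\ge2$, it is at most $\chi$ by Cauchy–Schwarz. This case has probability at most $T^2/(2n^2)$.

Taking $H(u,u')=\mathbb I[\Phi(u)=\Phi(u')]$ gives $\mathbb E\widehat W\le V$. Taking $H(u,u')=\phi(u)\phi(u')$ gives
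$$\operatorname{Var}\widehat\phi\le\frac Tn+\frac{T^2\chi}{2n^2}\le\frac{T^2\chi}{n}\le nV.\qquad\square$$

### B.2 Proof of Theorem 1

**Step 1: deterministic maps suffice.** Each kernel $K_t$ is a mixture of maps $\pi_t:\mathcal P\to\mathcal P$. Drawing these independently expresses $D(K)$ as an average of $D(\boldsymbol\pi)$ over tuples $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$. Put
$$\varepsilon_n=16\sqrt{nVT\ln k},$$
and call $c$ *bad* if $D(\boldsymbol\pi)>\varepsilon_n$ for some tuple.

Draw the grid independently of $c$. Write $\phi_{\boldsymbol\pi}(u)=D_c(\Phi(u),\Phi(\boldsymbol\pi u))$. Let $\mathcal E$ be the event that $\widehat W\le4V$ and $\widehat\phi_{\boldsymbol\pi}\ge\varepsilon_n/2$ for some $\boldsymbol\pi$.

**Step 2: the grid detects every bad labeling.** Fix a bad $c$ and a tuple witnessing it. Lemma B.2 and Markov's inequality give $\Pr[\widehat W>4V]\le1/4$. Chebyshev's inequality gives
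$$\Pr[\widehat\phi_{\boldsymbol\pi}<\varepsilon_n/2]\le\frac{4nV}{\varepsilon_n^2}=\frac1{64T\ln k}\le\frac14.$$
Hence $\Pr[\mathcal E]\ge\frac12\Pr[c\text{ is bad}]$.

**Step 3: a fixed grid sees few maps.** Now fix a grid with $\widehat W\le4V$ and let $c$ be random. For each tuple, $\widehat\phi_{\boldsymbol\pi}$ has the form in Lemma B.1, with
$$w(o,o')=n^{-T}\sum_{\mathbf i}f(a_{\mathbf i})\,\mathbb I[\Phi(a_{\mathbf i})=o,\ \Phi(\boldsymbol\pi a_{\mathbf i})=o'].$$
The squared row sums add up to $\widehat W$, whatever the tuple. The weights depend on $\boldsymbol\pi$ only through the $nT$ concepts $\pi_t(a_{t,i})$, so at most $k^{nT}$ weight arrays occur. Therefore
$$\Pr[\mathcal E\mid\text{grid}]\le k^{nT}\exp\Big(-\frac{\varepsilon_n^2}{128V}\Big)=k^{-nT}.$$
Together with Step 2, this gives $\Pr[c\text{ is bad}]\le2k^{-nT}$.

**Step 4: choice of grid size.** Take $n=\lceil T\sqrt{\chi/\kappa_0}\rceil$. Then $n\kappa_0+T^2\chi/n\le3T\sqrt{\chi\kappa_0}$, so $\varepsilon_n\le\varepsilon$. Also $k^{-nT}\le\delta_0$. By (3), this proves (a). For uniform labels, repeating the argument with $-D_c$ proves (b). □

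**Limited independence.** Uniform labels need not be fully independent. Let $r=2\lceil nT\ln k\rceil$. Integrating the tail bound in Lemma B.1 gives $\mathbb EZ^r\le(8rW)^{r/2}$. This moment is unchanged if the labels are only $2r$-wise independent, so $\Pr[|Z|\ge e\sqrt{8rW}]\le e^{-r}$. Steps 1–3 then give (1) with error $4\varepsilon_n$, for any $n$.

For bounded $T$ and $\chi$ and any $\xi\in[\varepsilon,1]$, choose $n=\lceil\xi^{-2}\ln k\rceil$. An $O(\xi^{-2}\ln^2k)$-wise independent hash thus achieves error $O(\xi)$.

## C NECESSITY OF THE CONDITIONS

**Proof of Theorem 2(a).** Regard the labels as $\pm1$, and put $b(a)=\mathbb E[c(\Phi(u))\mid u_t=a]$. Split the concepts into the classes $\{b\ge0\}$ and $\{b<0\}$, ignoring any class of probability zero.

Let $K_t$ resample from $\mu_t$ within the class of $u_t$. Let every other $K_s$ resample from $\mu_s$. Given the class $B$ of $u_t$, the sequences $u$ and $\hat u$ are independent with the same law. Hence
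$$\mathrm{RA}(K)=\tfrac12+\tfrac12\sum_B\mu_t(B)\,\mathbb E[b(u_t)\mid u_t\in B]^2\ge\tfrac12+\tfrac12\big(\mathbb E|b(u_t)|\big)^2,$$
$$\mathrm{VA}(K)=\sum_B\frac{\sum_o\Pr[\Phi(u)=o,\,u_t\in B]^2}{\mu_t(B)}\le\sum_B\min\Big\{\mu_t(B),\frac{\kappa_0}{\mu_t(B)}\Big\}\le2\sqrt{\kappa_0}.$$

As a function of $c$, each $b(a)$ is a weighted sum of independent signs. Its variance is $v(a)=\sum_o\Pr[\Phi(u)=o\mid u_t=a]^2\le1$, and its fourth moment is at most $3v(a)^2$. Hölder's inequality gives $\mathbb E_c|b(a)|\ge\sqrt{v(a)/3}\ge v(a)/\sqrt3$. By Jensen's inequality, $\mathbb E_c(\mathbb E|b(u_t)|)^2\ge\kappa_t^2/3$. Substituting into the two displays proves the claim. □

**Proof of Theorem 2(b).** Take two independent uniform concepts from $\mathcal P=[4^r]\times[r]$, and let
$$\Phi\big((a,i),(b,j)\big)=(a,i,j).$$
Then $k=r4^r$, $\kappa_0=1/(kr)$, $\kappa_1=1/r$, $\kappa_2=1/k$ and $\ln k\le2r$.

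Group the concepts $(a,i)$ by $i$ and the pattern $(c(a,i,j))_{j\in[r]}$. There are at most $r2^r$ groups. Mapping each group to one of its members preserves every label. It preserves the value only when the first concept is a chosen member, so $\mathrm{VA}\le2^{-r}$. □

**Proof of Theorem 2(c).** We build a shortcut in which the two predictions jointly change the value exactly where the label cannot detect the change.

**Step 1: splitting a function.** For $\ell\ge3$, let $\mathcal L$ be the family of subsets of $[\ell]$ of size at most $\ell/3$. Its size $L$ satisfies $\ell\le L\le2^{0.92\ell}$. For $x,y\in\mathbb F_2^\ell$, write $x^S=\prod_{s\in S}x_s$ and define
$$\psi(x,y)=\big(x^S,\ y^S,\ (x+y)^{[\ell]\setminus S}\big)_{S\in\mathcal L}\in\mathbb F_2^{3L}.$$
We claim that every $F:\mathbb F_2^\ell\to\mathbb F_2$ admits maps $U_F,V_F:\mathbb F_2^\ell\to\mathbb F_2^{3L}$ with
$$F(x+y)=\langle U_F(x)+V_F(y),\psi(x,y)\rangle. \tag{4}$$
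Write $F$ as a multilinear polynomial. Its monomials of degree above $2\ell/3$, evaluated at $x+y$, are coordinates of $\psi$. Put their coefficients in $U_F$. Expand each remaining monomial into terms $x^Sy^{S'}$ with $|S|+|S'|\le2\ell/3$. If $S'\in\mathcal L$, add $x^S$ to the coordinate of $U_F$ paired with $y^{S'}$. Otherwise $S\in\mathcal L$, and we add $y^{S'}$ to the coordinate of $V_F$ paired with $x^S$. This proves (4).

**Step 2: the task.** A concept is a tuple $(i,x,A,B)$ with $i\in[r]$, $x\in\mathbb F_2^\ell$ and $A,B\in(\mathbb F_2^{3L})^r$. Draw two independent uniform concepts, and let
$$\Phi\big((i,x,A,B),(j,y,A',B')\big)=\big(i,\ j,\ x+y,\ \langle A_j+B'_i,\psi(x,y)\rangle\big).$$
Here $\ln k\le8Lr$. The first three coordinates of the value give $\kappa_0\le r^{-2}2^{-\ell}$ and $\kappa_1,\kappa_2\le r^{-1}2^{-\ell}$. Consequently,
$$(\kappa_1+\kappa_2)\ln k\le16\cdot2^{-0.08\ell},\qquad\kappa_0\ln^2k\le64\cdot2^{\ell}.$$
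Let $\ell\to\infty$, choosing $r$ so large that $h(k)\ge64\cdot2^\ell$.

**Step 3: the shortcut.** Put $F_{ij}(v)=\mathbb I[c(i,j,v,0)=c(i,j,v,1)]$, and define
$$\pi(i,x,A,B)=\Big(i,\ x,\ \big(A_j+U_{F_{ij}}(x)\big)_{j\in[r]},\ \big(B_j+V_{F_{ji}}(x)\big)_{j\in[r]}\Big).$$
By (4), applying $\pi$ to both concepts adds $F_{ij}(x+y)$ to the last coordinate of the value and fixes the others. The label is always preserved. Moreover, $\mathrm{VA}(\pi)$ is the fraction of triples $(i,j,v)$ with $F_{ij}(v)=0$. This is an average of $r^22^\ell$ independent fair bits, so it tends to $1/2$ in probability. □

## D ANALYSIS OF EXACT ALIGNMENT

**Proof of Theorem 3.** Put $\bar\varepsilon=32T\kappa^{1/4}\sqrt{\ln k}$, so that $4T\sqrt{\bar\varepsilon}\le\sigma$. By (3), part (a) asks for $|D(\iota)-D(\iota^\star)|\le\sigma d(\iota)$.

**Step 1: two concentration events.** We have $\chi=1$ and, by Jensen's inequality, $\kappa_0\le\kappa_t\le\kappa$. Thus $\varepsilon\le\bar\varepsilon$. By Theorem 1, outside an event of probability $4k^{-T^2/\sqrt\kappa}$,
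$$|D(\iota)|\le\bar\varepsilon\quad\text{for all }\iota. \tag{5}$$
Let $\hat u^{t\to b}$ be the sequence predicted by $\iota^\star$, with entry $t$ replaced by $b$. Define
$$R_t(a,b)=\mathbb E\big[D_c(\Phi(u),\Phi(\hat u^{t\to b}))\mid u_t=a\big].$$
The weights in this expectation do not depend on $c$, and Lemma B.1 applies with $W=\kappa$. Hence
$$|R_t(a,b)|\le\bar\varepsilon\quad\text{for all }t,a,b, \tag{6}$$
outside an event of probability $2Tk^2\cdot k^{-128T^2/\sqrt\kappa}\le k^{-T^2/\sqrt\kappa}$. Assume (5) and (6).

**Step 2: expansion around the reference.** Both $D(\iota)$ and $d(\iota)$ are invariant under composition with $\Gamma$. We may therefore assume that $B=\{z:\iota(z)\ne\iota^\star(z)\}$ has probability $d=d(\iota)$.

Let $X$ be the change in $D_c(\Phi(u),\Phi(\hat u))$ when $\iota$ replaces $\iota^\star$ in all positions. Let $X_t$ be the change when it does so only in position $t$. These variables have absolute value at most one, and $\mathbb EX=D(\iota)-D(\iota^\star)$.

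Let $M$ count the positions with $z_t\in B$. If $M\le1$, then $X=\sum_tX_t$. If $M\ge2$, then $|X-\sum_tX_t|\le M+1\le3\binom M2$. Independence of the positions gives $\mathbb E\binom M2=\binom T2d^2$ and
$$\mathbb EX_t=\mathbb E\Big[\mathbb I[z_t\in B]\big(R_t(u_t,\iota(z_t))-R_t(u_t,\iota^\star(z_t))\big)\Big].$$
By (6),
$$|\mathbb EX|\le2T\bar\varepsilon d+\tfrac32T^2d^2. \tag{7}$$

**Step 3: combining the bounds.** There are three cases.

- If $\bar\varepsilon>1$, use $|\mathbb EX|\le\Pr[M\ge1]\le Td$.
- If $\bar\varepsilon\le1$ and $d\le\sqrt{\bar\varepsilon}/T$, then (7) gives $|\mathbb EX|\le4T\sqrt{\bar\varepsilon}\,d$.
- If $\bar\varepsilon\le1$ and $d>\sqrt{\bar\varepsilon}/T$, then (5) gives $|\mathbb EX|\le2\bar\varepsilon\le2T\sqrt{\bar\varepsilon}\,d$.

In each case $|\mathbb EX|\le\sigma d$, which proves (a).

For (b), smoothness gives the upper bounds $D(\iota)\le\bar\varepsilon$ and $R_t(a,b)\le\bar\varepsilon$ with at least the same probability. Perfect binding gives $D(\iota^\star)=0$ and $R_t(a,a)=0$, so no lower bounds are needed. Steps 2 and 3 then yield $D(\iota)\le\sigma d(\iota)$, which is (b). □

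**Proof of Corollary 1.** Theorem 3 and the margin give
$$\Delta(\iota):=\mathrm{RA}(\iota^\star)-\mathrm{RA}(\iota)\ge\eta\gamma\,d(\iota)/2.$$
Members of $\mathcal A$ predict the same value on every example, and $d(\iota)>0$ outside $\mathcal A$. This proves the first claim.

Empirical scores are also invariant under $\Gamma$. It therefore suffices to consider interpretations $\iota\notin\mathcal A$ for which $\iota^\star$ is a nearest member of $\mathcal A$. Suppose $\iota$ differs from $\iota^\star$ on $j\ge1$ clusters, so that $d=d(\iota)\ge j\omega$.

Let $Y$ be the consistency indicator of $\iota^\star$ on one example minus that of $\iota$. Then $|Y|\le1$, $\mathbb EY^2\le Td$ and $\mathbb EY=\Delta\le Td$. Bernstein's inequality gives
$$\Pr\Big[\sum_{i=1}^NY_i\le0\Big]\le\exp\Big(-\frac{N\Delta^2}{2Td+4\Delta/3}\Big)\le\exp\Big(-\frac{N\eta^2\gamma^2d}{16T}\Big)\le\Big(\frac{\delta}{2mk}\Big)^j.$$
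At most $(mk)^j$ interpretations differ from $\iota^\star$ on $j$ clusters. The total failure probability is at most $\sum_{j\ge1}(\delta/2)^j\le\delta$. □

## E ANALYSIS OF LARGE-K

Here $\kappa=\kappa_0=1/k$, $\chi=1$ and $\eta=1-1/q\ge1/2$. Thus $\varepsilon=O(k^{-1/4}\ln^{1/2}k)$ and $\sigma=O(k^{-1/8}\ln^{1/4}k)$. All parts use the equivalence
$$\hat u_1^{-1}\hat u_2=u_1^{-1}u_2\iff\hat u_1u_1^{-1}=\hat u_2u_2^{-1}. \tag{8}$$
In particular, it shows that $\Gamma$ is the group of left translations.

**Proof of Theorem 4(a).** Put $\alpha_g=\Pr[\hat u_1=gu_1]$. By (8), $\mathrm{VA}=\sum_g\alpha_g^2$, which lies between $\mathrm{CA}^2$ and $\mathrm{CA}$. Apply (1). □

**Proof of Theorem 4(b).** Under perfect binding, $d=1-\max_g\alpha_g$. Hence $(1-d)^2\le\mathrm{VA}\le\min\{1-d,(1-d)^2+d^2\}$, which gives
$$d\max\{1,2-2d\}\le1-\mathrm{VA}\le2d. \tag{9}$$
The value margin is 1, so Corollary 1 identifies the shortcuts.

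A non-benign bijection has $d=j/k$ with $j\ge2$. For large $k$, $j=2$ exactly when it is a transposition followed by a translation. By (9) and Theorem 3, its deficit $1-\mathrm{RA}$ is:

- $(4\eta+o(1))/k$ if $j=2$;
- at least $(6\eta-o(1))/k$ if $j\in\{3,4\}$;
- at least $5(\eta-\sigma)/k$ if $j\ge5$.

These estimates are uniform over bijections, so the minimum is attained only at $j=2$. □

**A criterion for the margin.** Write $\iota(z)=h_z\iota^\star(z)$, and let $\xi_t=\iota^\star(z_t)u_t^{-1}$. By (8), $\iota$ predicts the right value exactly when $h_{z_1}\xi_1=h_{z_2}\xi_2$. Suppose that, given any pair of clusters,
$$\Pr[\xi_1=\xi_2]-\Pr[h\xi_1=\xi_2]\ge\gamma\quad\text{for all }h\ne1. \tag{10}$$
Pairs with $h_{z_1}=h_{z_2}$ contribute equally under $\iota$ and $\iota^\star$. Every other pair loses at least $\gamma$. Moreover,
$$\Pr[h_{z_1}\ne h_{z_2}]\ge1-\max_h\Pr[h_{z_1}=h]=d(\iota).$$
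Thus (10) implies value margin $\gamma$.

**Proof of Theorem 4(c).** Condition on two clusters with purities $a,b\ge p$. Then $\Pr[\xi_1=\xi_2]\ge ab$. For $h\ne1$, put $x=\Pr[h\xi_1=1]\le1-a$ and $y=\Pr[\xi_2=h]\le1-b$. Separating the common values $h$ and $1$ gives
$$\Pr[h\xi_1=\xi_2]\le ay+bx+(1-a-x)(1-b-y).$$
Since $a,b>1/2$, the right side increases in $x$ and $y$. It is therefore at most $a(1-b)+b(1-a)$. The difference in (10) is at least $3ab-a-b\ge p(3p-2)$. Corollary 1 with $\delta=1/k$ gives the first claim.

For the second claim, take equally likely clusters $z\in\mathbb Z_k$, with $k\ge6$ even, and $\iota^\star=\mathrm{id}$. An input in cluster $z$ has concept $z$ with probability $p$. Otherwise its concept is $z+2$ for even $z$ and $z-2$ for odd $z$. The concepts are then uniform, and
$$\mathrm{VA}(\iota^\star)=p^2+(1-p)^2/2.$$
Let $\iota$ add 2 to the even clusters and fix the odd ones. This bijection lies outside $\mathcal A$. Under it, $\hat u_1-u_1$ is uniform on $\{0,2\}$, so $\mathrm{VA}(\iota)=1/2$. By (1), for large $k$,
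$$\mathrm{RA}(\iota)-\mathrm{RA}(\iota^\star)\ge\eta\,p(2-3p)/2-2\varepsilon>0.\qquad\square$$

**Proof of Theorem 4(d).** Put $\lambda=(pk-1)/(k-1)$ and $\beta=\lambda^2=(1-o(1))p^2$. Given its cluster, $\xi_t$ equals $1$ with probability $\lambda$ and is otherwise uniform on $G$. Hence
$$\Pr[h\xi_1=\xi_2]=\beta\,\mathbb I[h=1]+(1-\beta)/k,$$
and (10) holds with $\gamma=\beta$. Since $\sigma=o(k^{-1/10})$ and $\omega=1/k$, Corollary 1 with $\delta=1/k$ gives the upper bound.

For the lower bound, fix any labeling, and let $\rho$ be the law of $c(g)$ for uniform $g\in G$. Whatever the bijection $\iota^\star$, the observed pair $(z_1,z_2)$ is uniform. Given this pair, the label equals $y_0=c(\iota^\star(z_1)^{-1}\iota^\star(z_2))$ with probability $\beta$ and is otherwise drawn from $\rho$.

Compare one example with a uniform pair carrying an independent label from $\rho$. The Kullback–Leibler divergence is at most the chi-square divergence. Since $y_0\sim\rho$, the latter is
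$$\beta^2\,\mathbb E\big[1/\rho(y_0)-1\big]\le\beta^2(q-1).$$
So $N$ examples have mutual information at most $N\beta^2(q-1)$ with a uniformly random $\iota^\star$. The set $\mathcal A$ is uniform over $(k-1)!$ possibilities. By Fano's inequality, success probability $1/2$ requires
$$N\beta^2(q-1)+\ln2\ge\tfrac12\ln\big((k-1)!\big).$$
Thus $N=\Omega(p^{-4}k\ln k)$. □
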